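\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{sectsty}
\sectionfont{\centering}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{algorithm}{Algorithm}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\LL}{\mathcal{L}}

\title{\bf Exact Double Robustness for Complier Parameters and a Finite Sample Test for Complier Characteristics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct a randomized $p$ value for complier parameters that is exactly uniform under the null hypothesis, at every sample size and every instrument strength, whenever either a linear working model for the balancing weight or one for the regression is correct. The hypothesis may be any polynomial restriction on $\kappa$ weighted means of bounded functions, such as equality of average complier characteristics across instruments. The test is unbiased, and it is asymptotically equivalent to the Wald test. This strengthens the doubly robust moment of \citet{ss} from a statement about a mean to a statement about a whole sampling distribution. We also show that boundedness, randomization, and the polynomial form of the hypothesis cannot be dropped.
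\end{abstract}
\textit{keywords:} Instrumental Variable; Kappa Weight; Similar Test; Weak Identification.

\section{Introduction and related work}

An instrumental variable reveals treatment effects only for its compliers, so empirical researchers ask who the compliers are and whether two instruments reach similar people \citep{ae,afv}. The main theorem of \citet{ss} gives, for every parameter in the class of \citet{abadie}, a moment function that has mean zero when either the regression or the balancing weight is correct. From it they derive a Wald test for complier characteristics. Their moment identity is exact, needs only one correct nuisance function, and holds however weak the instrument is. Their guarantee for the test is asymptotic, needs both nuisance functions to be consistently estimated, and holds the instrument strength fixed. Can a test be as robust as the moment from which it is built?

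We show that it can, with no first order loss of power. We construct a randomized $p$ value $p^*$ with four properties.
\begin{enumerate}
\item Under the null hypothesis, $\pr(p^*\le a)=a$ for every level $a$ and every sample size $n$, if one of two working models is correct. The coefficients of that model are unknown, and the other model may be arbitrarily wrong. No lower bound is placed on complier shares, variances, or propensity scores.
\item Under every alternative, $\pr(p^*\le a)\ge a$.
\item If both models are wrong and certain covariance matrices are nondegenerate, the excess size is at most a constant times $n$ times the squared product of the two errors.
\item Asymptotically, $p^*$ agrees with the Wald $p$ value. When two instruments are compared, only one of the two complier shares has to be large relative to $n^{-1/2}$.
\end{enumerate}
To our knowledge, no test that is exactly similar, unbiased, and asymptotically efficient was previously available, even for the local average treatment effect (LATE) in a randomized trial with a bounded continuous outcome.

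Work on doubly robust inference has broadened the parameters and weakened the rate conditions. The moment for LATE is due to \citet{tan}, and \citet{nps} extend $\kappa$ weights and doubly robust moments to general models of response types. \citet{lww} and \citet{vlc} obtain asymptotic normality when only one nuisance function is well estimated, and \citet{gycf} and \citet{gu} improve the product rate for generic learners. Inference in this literature rests on a normal approximation. The finite sample theorem of \citet{cns} bounds its error by a Berry--Esseen term plus nuisance terms, one of which is linear in the product of errors. Our bound has no Berry--Esseen term and is quadratic in that product.

Under weak identification, \citet{moreira} gives similar tests for the full parameter vector in a Gaussian model, and \citet{ma} gives asymptotically valid tests for LATE with machine learning. A comparison of two instruments is a subvector problem, since the common value of the characteristics is unknown and may be weakly identified. General methods for such problems bound the asymptotic size from above but are not similar \citep{am,andrews}. In finite samples, randomization tests are exact for hypotheses that fix every individual effect, and asymptotically valid for LATE \citep{ir,acl}. For a bounded mean, \citet{rw} combine efficiency with conservative finite sample coverage, while random rounding gives exact tests at the price of a larger variance \citep{schlag}.

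Our construction borrows three classic ideas. \citet{wijsman} obtains similar tests of polynomial hypotheses in exponential families by applying a differential operator to a smooth function; see also \citet{linnik}. \citet{hoeffding} shows that symmetric unbiased estimators of zero under moment restrictions have a leave-one-out form. \citet{stein} links that form to a differential equation. What we add is a choice of such an estimator that is a valid rejection probability on every sample, has the right sign under every alternative, and tracks the Wald test.

Section~\ref{sec:framework} sets out the hypotheses and working models, and Section~\ref{sec:insight} explains the idea. Section~\ref{sec:main} contains the main theorems. Section~\ref{sec:test} applies them to complier characteristics and shows which restrictions are unavoidable. Section~\ref{sec:conc} discusses what remains open, and Appendix~\ref{sec:app} proves the result on power.

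\section{Framework}\label{sec:framework}

The data are $n\ge2$ independent copies of $W$, which collects an outcome $Y$, a binary treatment $D$, covariates $X$, and one or more binary instruments. For an instrument $Z$, write $D^{(z)}$ and $Y^{(z,d)}$ for the potential treatments and outcomes. We use $|\cdot|$ for the Euclidean norm of a vector or matrix, $\|\cdot\|$ for the mean square norm of a function, and $\lambda_{\min}$ for the smallest eigenvalue.

\begin{assumption}[Identification]\label{a:id}
Each instrument satisfies the following.
\begin{enumerate}
\item Independence: given $X$, it is independent of the potential treatments and outcomes.
\item Exclusion: $Y^{(1,d)}=Y^{(0,d)}=Y^{(d)}$.
\item Overlap: $\pi_0(X)=\pr(Z=1\mid X)$ lies in $(0,1)$.
\item Monotonicity: $D^{(1)}\ge D^{(0)}$, and $\mathcal C=\{D^{(1)}>D^{(0)}\}$ has positive probability given $X$.
\end{enumerate}
\end{assumption}

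Let $\omega=\pr(\mathcal C)$ be the complier share and $\alpha_0(Z,X)=Z/\pi_0(X)-(1-Z)/\{1-\pi_0(X)\}$ the balancing weight. Theorem 3.1 of \citet{abadie}, written in terms of $\alpha_0$ following \citet{ss}, states that for bounded $g$,
\begin{align*}
\omega E\{g(Y^{(0)},X)\mid\mathcal C\}&=E\{\alpha_0(Z,X)(D-1)g(Y,X)\},\\
\omega E\{g(Y^{(1)},X)\mid\mathcal C\}&=E\{\alpha_0(Z,X)Dg(Y,X)\},\\
\omega E\{g(Y,D,X)\mid\mathcal C\}&=E[\{1+\alpha_0(Z,X)(D-Z)\}g(Y,D,X)].
\end{align*}
A parameter $\theta_0$ is in Abadie's class if it is the unique $\theta$ at which one of these expressions vanishes, for a given function $g(\cdot,\theta)$.

\begin{definition}[Polynomial hypothesis]\label{d:hyp}
A $\kappa$ moment is a number $E\{U+\alpha_0(Z,X)V\}$, where $Z$ is one of the instruments and $(U,V)$ are known functions of $W$. Let $\beta$ be a vector of $q$ such moments, possibly for different instruments. A polynomial hypothesis is $H_0:Q(\beta)=0$, where $Q:\mathbb R^q\to\mathbb R^k$ has polynomial components.
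\end{definition}

The hypothesis $\theta_0=\theta$ has this form in all three cases, with $Q$ the identity, no matter how $g$ depends on $\theta$. Complier shares and population means are $\kappa$ moments, and complier means are ratios of $\kappa$ moments. After clearing denominators, Definition~\ref{d:hyp} therefore covers equality of average characteristics, of LATEs, or of variances across instruments. By Cramer's rule it also covers a single coefficient in a least squares regression among compliers.

For each component of $\beta$, let $\gamma_0(Z,X)=E(V\mid Z,X)$. The analyst supplies initial functions $\alpha(Z,X)$ and $\gamma(Z,X)$ and a finite dictionary $b(Z,X)$. We omit the component index where no confusion arises.

\begin{definition}[Working models]
The balancing weight model is correct if $\alpha_0-\alpha$ is a linear combination of the entries of $b$. The regression model is correct if $\gamma_0-\gamma$ is such a combination.
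\end{definition}

The initial functions may be zero, or may be machine learning estimates from a separate training sample, on which we then condition. The balancing weight model is correct by design if $\pi_0$ is known and $\alpha=\alpha_0$. It is also correct if $\pi_0$ is unknown but constant within finitely many strata, $\alpha=0$, and $b$ contains the stratum indicators multiplied by $Z$ and by $1-Z$.

\begin{assumption}[Boundedness]\label{a:bd}
For each component, $U$, $V$, $\alpha$, $\gamma$, and $b$ are bounded by a known constant $B$, and $G=E(bb^\top)$ is nonsingular.
\end{assumption}

\section{Key insight}\label{sec:insight}

\subsection{Classic approach: The doubly robust moment}

The doubly robust moment function of \citet{ss} may be written
\[
\psi(W,\gamma,\alpha)=U+\gamma(1,X)-\gamma(0,X)+\alpha(Z,X)\{V-\gamma(Z,X)\}.
\]
We first observe that fitting the working models turns its mean into a rational function of finitely many expectations. Define
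\[
\xi^{(1)}=\psi(W,\gamma,\alpha),\quad \xi^{(2)}=b(1,X)-b(0,X)-\alpha b,\quad \xi^{(3)}=b(V-\gamma),\quad \xi^{(4)}=bb^\top,
\]
with means $\mu^{(1)},\dots,\mu^{(4)}$, and set
\[
\bar\alpha=\alpha+b^\top G^{-1}\mu^{(2)},\quad \bar\gamma=\gamma+b^\top G^{-1}\mu^{(3)},\quad
\Psi(\mu)=\mu^{(1)}+\mu^{(2)\top}\{\mu^{(4)}\}^{-1}\mu^{(3)}.
\]
The next identity is familiar from \citet{robins07,robins08}.

\begin{proposition}[Fitted moment as a rational function]\label{p:rat}
Under Assumptions~\ref{a:id} and~\ref{a:bd}, each component satisfies
\[
\nabla\Psi(\mu)\xi=\psi(W,\bar\gamma,\bar\alpha),\qquad \Psi(\mu)-\beta=-E\{(\bar\alpha-\alpha_0)(\bar\gamma-\gamma_0)\}.
\]
In particular, $\Psi(\mu)=\beta$ if either working model is correct.
\end{proposition}

\begin{proof}
Put $\rho_\alpha=G^{-1}\mu^{(2)}$ and $\rho_\gamma=G^{-1}\mu^{(3)}$. Both sides of the first identity equal $\xi^{(1)}+\xi^{(2)\top}\rho_\gamma+\rho_\alpha^\top\xi^{(3)}-\rho_\alpha^\top\xi^{(4)}\rho_\gamma$, whose mean is $\Psi(\mu)$. We have $E|\alpha_0|=2$, and conditioning on $X$ gives $E\{v(1,X)-v(0,X)\}=E(\alpha_0v)$ for bounded $v(Z,X)$. Hence
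\[
\Psi(\mu)-\beta=E\{\alpha_0\bar\gamma+\bar\alpha(\gamma_0-\bar\gamma)-\alpha_0\gamma_0\},
\]
which is the second identity. Finally, $\mu^{(2)}=E\{b(\alpha_0-\alpha)\}$ and $\mu^{(3)}=E\{b(\gamma_0-\gamma)\}$, so a correct model gives $\bar\alpha=\alpha_0$ or $\bar\gamma=\gamma_0$.
\end{proof}

Stack these variables over the components of $\beta$ into one vector $\xi$ in $\mathbb R^d$, with mean $\mu$ and covariance $\Sigma$. Rescale $\xi$ by a known constant so that $|\xi|\le1$, and absorb the constant into $\Psi$. Write
\[
\bar\beta=\Psi(\mu),\qquad \Gamma=\nabla\Psi(\mu)\Sigma\nabla\Psi(\mu)^\top=\mathrm{var}\{\psi(W,\bar\gamma,\bar\alpha)\},\qquad R=Q\circ\Psi=R_1/R_0.
\]
Here $R_0$ is the product of the determinants $\det\mu^{(4)}$, each raised to the degree of $Q$, so that $R_1$ is a polynomial map. If one model is correct for each component, then $H_0$ says precisely that $R_1(\mu)=0$.

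\subsection{An exact test for a special case}

This subsection is informal. Let $\psi_1,\dots,\psi_n$ be values of a scalar moment function with unit variance and, under the null hypothesis, mean zero. Put $S=n^{-1/2}\sum_i\psi_i$. For any bounded function $H$,
\begin{equation}\label{e:idea}
a+n^{-1/2}\sum_{i=1}^n\psi_iH(S-n^{-1/2}\psi_i)
\end{equation}
has mean exactly $a$, because $\psi_i$ is independent of the factor that multiplies it. By Taylor expansion, \eqref{e:idea} is close to $a+SH(S)-H'(S)$. Stein's method chooses $H$ so that the latter is a smoothed Wald test, and then uses the Taylor remainder to bound the error in its size. We instead reject with probability \eqref{e:idea}. The test is then itself a doubly robust moment function, and its size has no error.

For this to work, \eqref{e:idea} must lie in $[0,1]$ on every sample. We must also handle nonlinear hypotheses, unknown covariances, and unbiasedness.

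\subsection{A synthesis that allows for nonlinear hypotheses}

For a polynomial hypothesis, we leave out several observations at once. Let $\Pi$ be a polynomial on $\mathbb R^d$ of degree at most $r$. Write each monomial as a product of $r$ factors, each a coordinate or the constant one. Evaluating the $l$th factor at $s_l$ and symmetrizing gives a function $\tilde\Pi(s_1,\dots,s_r)$ that is affine in each argument and satisfies $\tilde\Pi(s,\dots,s)=\Pi(s)$.

Fix a smooth function $w:[0,\infty)\to[0,1]$ that is one on $[0,1/2]$ and zero on $[1,\infty)$. Given $e_1,\dots,e_N$ in $\mathbb R^d$, let
\[
S=N^{-1/2}\sum_{i=1}^Ne_i,\qquad M=N^{-1}\sum_{i=1}^Ne_ie_i^\top.
\]
For a tuple $\mathbf i=(i_1,\dots,i_r)$ of distinct indices, let $S_{-\mathbf i}$ and $M_{-\mathbf i}$ be the same expressions with those $r$ terms deleted. For a function $u$ and a matrix $\hat\Sigma$, define
\begin{equation}\label{e:L}
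\LL(\Pi,u)=N^{-r}\sum_{\mathbf i}\tilde\Pi(N^{1/2}e_{i_1},\dots,N^{1/2}e_{i_r})\,u(S_{-\mathbf i})\,w(N^{1/4}|M_{-\mathbf i}-\hat\Sigma|).
\end{equation}

\begin{proposition}[Leave-out identity]\label{p:leave}
If the $e_i$ are independent, identically distributed, and bounded, $\hat\Sigma$ is fixed, and $u$ is bounded and nonnegative, then $E\{\LL(\Pi,u)\}$ is a nonnegative multiple of $\Pi\{N^{1/2}E(e_1)\}$.
\end{proposition}

\begin{proof}
In each term of \eqref{e:L}, the first factor has mean $\Pi\{N^{1/2}E(e_1)\}$ because it is affine in each of its independent arguments. It is independent of the product of the other factors, which is nonnegative.
\end{proof}

We will take $\Pi$ to be a sum of squares that vanishes under $H_0$. To obtain an unbiased test, we then need to represent the Wald test by a nonnegative function. Let $\zeta$ be standard normal in $\mathbb R^k$, with density $\varphi$, and let $\bar F(t)=\pr(|\zeta|>t)$. For $a$ in $[0,1]$ and $y$ in $\mathbb R^k$, define
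\[
h_a(y)=\int_{|y|}^\infty\frac{\min[a\{1-\bar F(t)\},\,(1-a)\bar F(t)]}{-\bar F'(t)}\,e^{(|y|^2-t^2)/2}\,dt.
\]
For a tuning parameter $\ell\ge2$ and $\sigma=(1-\ell^{-2})^{1/2}$, define the smoothed functions
\[
\phi_a(y)=\pr\{\bar F(|\sigma y+\zeta/\ell|)\le a\},\qquad H_a(y)=\sigma^2E\{h_a(\sigma y+\zeta/\ell)\}.
\]

\begin{proposition}[Nonnegative representation of the Wald test]\label{p:gauss}
We have $H_a\ge0$, with $H_a=0$ when $a$ is zero or one. With $y_j-\partial_j$ read as an operator,
\begin{equation}\label{e:stein}
\sum_{j=1}^k(y_j-\partial_j)^2H_a(y)=\phi_a(y)-a.
\end{equation}
Every derivative of $H_a$ of order $i\ge0$ is bounded in absolute value by $C\ell^i(1+|y|)^{-2}$, where $C$ depends only on $(i,k)$.
\end{proposition}

\begin{proof}
The first claims are immediate. Note that $-\bar F'(t)=s_kt^{k-1}(2\pi)^{-k/2}e^{-t^2/2}$, where $s_k$ is the area of the unit sphere. Thus $(1-\bar F)/(-\bar F')\le te^{t^2/2}$, and $\bar F/(-\bar F')\le C/t$ for $t\ge1$. The fraction in $h_a$ is therefore at most $C/(1+t)$, and the bound on Mills' ratio gives $h_a(y)\le C(1+|y|)^{-2}$.

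Differentiating the normal density shows that a derivative of $H_a$ of order $i$ is $\sigma^2(\sigma\ell)^i$ times the mean of $h_a(\sigma y+\zeta/\ell)$ multiplied by a Hermite polynomial in $\zeta$. The derivative bound follows from $1+\sigma|y|\le(1+|\sigma y+\zeta/\ell|)(1+|\zeta|)$ and $\sigma\ge1/2$.

The function $v=\varphi h_a$ is radial, and its radial derivative satisfies
\[
s_kt^{k-1}v'(t)=-\min[a\{1-\bar F(t)\},(1-a)\bar F(t)]=\int_{|y|\le t}\varphi(y)[1\{\bar F(|y|)\le a\}-a]\,dy.
\]
The second equality is checked separately for $\bar F(t)>a$ and $\bar F(t)\le a$. So $v$ has a Lipschitz gradient, and its Laplacian is the last integrand almost everywhere. Both $v$ and its gradient have Gaussian tails. Multiplying the Laplacian by $\exp(\nu^\top y-|\nu|^2/2)$ and integrating by parts twice gives
\[
\pr\{\bar F(|\nu+\zeta|)\le a\}-a=|\nu|^2E\{h_a(\nu+\zeta)\}\quad\text{for all }\nu.
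\]
Replace $\nu$ by $\sigma\nu$. Since $\sigma^2+\ell^{-2}=1$, this reads $E\{\phi_a(\nu+\zeta)\}-a=|\nu|^2E\{H_a(\nu+\zeta)\}$. By Gaussian integration by parts, applying $y_j-\partial_j$ to a function multiplies its $\mathcal N(\nu,I)$ mean by $\nu_j$. The two sides of \eqref{e:stein} are thus bounded continuous functions with the same $\mathcal N(\nu,I)$ mean for every $\nu$. They coincide by completeness of the normal location family.
\end{proof}

\section{The doubly robust $p$ value}\label{sec:main}

A pilot sample centers and standardizes the problem. Let $\ell$ be a power of two with $2\le\ell\le\max(2,n^{1/8})$. Put $m=\lceil n/\ell\rceil$ and $N=n-m$. Let $\hat\mu$ and $\hat\Sigma$ be the mean and covariance of the empirical distribution of $\xi_1,\dots,\xi_m$, and set $\hat J=\nabla R(\hat\mu)$ and $\hat\Omega=\hat J\hat\Sigma\hat J^\top$. Call the pilot \emph{usable} if $R_0(\hat\mu)\ne0$ and $\hat\Omega$ is nonsingular. For a usable pilot, define
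\begin{gather*}
y_0=N^{1/2}\hat\Omega^{-1/2}R(\hat\mu),\qquad P=\hat\Omega^{-1/2}\hat J,\qquad
K(s)=N^{1/2}\hat\Omega^{-1/2}\frac{R_1(\hat\mu+N^{-1/2}s)}{R_0(\hat\mu)},\\
u_a(s)=H_a(y_0+Ps)\,w(|s|/\ell^3),\qquad \LL_a=\LL(|K|^2,u_a),
\end{gather*}
with $r=2\max(1,\deg R_1)$. Write $\bar w=w(|S|/\ell^3)\,w(N^{1/4}|M-\hat\Sigma|)$ and
\begin{equation}\label{e:eps}
\varepsilon=\max_{a\in\{0,1/\ell,\dots,1\}}\ \max_{|e_1|,\dots,|e_N|\le2}\big|\LL_a-\bar w\{\phi_a(y_0+PS)-a\}\big|.
\end{equation}
The inner maximum is over all possible values of the remaining data. Hence $\varepsilon$ is finite and depends on the sample only through the pilot.

\begin{algorithm}[Doubly robust $p$ value]\label{alg}
Given $\xi_1,\dots,\xi_n$,
\begin{enumerate}
\item Try the values of $\ell$ in decreasing order, and stop at the first usable pilot for which
\begin{equation}\label{e:stop}
n\lambda_{\min}(\hat\Omega)\ge\ell^6,\qquad |P|\le\ell,\qquad\varepsilon\le\ell^{-3/2}.
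\end{equation}
If there is none, take $\ell=2$. If that pilot is not usable, return a uniform draw.
\item Set $e_i=\xi_{m+i}-\hat\mu$. For $a=0,1/\ell,\dots,1$, calculate
\[
\Phi(a)=a+\LL_a/(1+2\ell\varepsilon),
\]
and interpolate linearly between these points.
\item Draw $p^*$ from the distribution function $\Phi$. Reject $H_0$ at level $a$ if $p^*\le a$.
\end{enumerate}
\end{algorithm}

We divide the main result into three statements. Theorem~\ref{t:exact} covers the case in which one working model is correct, Theorem~\ref{t:wrong} the case in which neither is, and Theorem~\ref{t:power} concerns power.

\begin{theorem}[Exact double robustness]\label{t:exact}
On every sample, $\Phi$ is a distribution function on $[0,1]$. For every law of $\xi$ on the unit ball, every $n\ge2$, and every $a$ in $[0,1]$,
\[
\pr(p^*\le a)\ge a,\quad\text{with equality if }R_1(\mu)=0.
\]
In particular, suppose Assumptions~\ref{a:id} and~\ref{a:bd} hold and, for each component of $\beta$, at least one working model is correct. Then $p^*$ is exactly uniform under $H_0$, and the test is unbiased at every level.
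\end{theorem}

\begin{proof}
By Proposition~\ref{p:gauss}, $\Phi(0)=0$ and $\Phi(1)=1$. Since $\phi_a$ is nondecreasing in $a$ and $0\le\bar w\le1$, definition \eqref{e:eps} gives $\LL_{a+1/\ell}-\LL_a\ge-1/\ell-2\varepsilon$. Therefore
\[
\Phi(a+1/\ell)-\Phi(a)\ge\frac1\ell-\frac{1/\ell+2\varepsilon}{1+2\ell\varepsilon}=0.
\]

The pilots grow as $\ell$ decreases, so the event that a given $\ell$ is selected depends only on its own pilot. Condition on the selected $\ell$ and its pilot, which we may suppose usable. Then $K$, $u_a$, $\hat\Sigma$, and $\varepsilon$ are fixed, and the $e_i$ are independent and identically distributed with mean $\mu-\hat\mu$. By Propositions~\ref{p:leave} and~\ref{p:gauss}, at each grid point the conditional mean of $\Phi(a)-a$ is a nonnegative multiple of
\[
|K\{N^{1/2}(\mu-\hat\mu)\}|^2=N|\hat\Omega^{-1/2}R_1(\mu)|^2/R_0(\hat\mu)^2.
\]
Linear interpolation extends this to every $a$. Now use $\pr(p^*\le a)=E\{\Phi(a)\}$. The last statement follows from Proposition~\ref{p:rat}, which gives $R_1(\mu)=R_0(\mu)Q(\beta)$.
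\end{proof}

The proof never uses the accuracy of the pilot, which is why weak instruments do not affect the size. Unbiasedness has a further use: because the power function is minimized on the null, a small bias in the moment changes the size only to second order.

\begin{theorem}[Both models misspecified]\label{t:wrong}
Suppose Assumptions~\ref{a:id} and~\ref{a:bd} hold, and the eigenvalues of $\Gamma$ and of each $G$ are at least $c>0$. Under $H_0$, for every $n\ge2$ and every $a$,
\[
0\le\pr(p^*\le a)-a\le Cn|\bar\beta-\beta|^2\le Cn\sum_{j=1}^q\|\bar\alpha_j-\alpha_{0j}\|^2\|\bar\gamma_j-\gamma_{0j}\|^2,
\]
where $C$ depends only on $B$, $c$, and $d$.
\end{theorem}

\begin{proof}
The first inequality is in Theorem~\ref{t:exact}, and the last follows from Proposition~\ref{p:rat} and the Cauchy--Schwarz inequality. For the middle one, we may assume that $|\bar\beta-\beta|$ is below a small constant, since otherwise it holds for large $C$.

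Let $\bar\psi=\nabla\Psi(\mu)(\xi-\mu)$, which is bounded and has mean zero. For small $t$ in $\mathbb R^q$, multiplying the law of $\xi$ by $1+t^\top\bar\psi$ gives a law on the unit ball with mean $\mu_t=\mu+\Sigma\nabla\Psi(\mu)^\top t$. The map $t\mapsto\Psi(\mu_t)$ has value $\bar\beta$ and derivative $\Gamma$ at zero, and bounded second derivatives on a fixed neighborhood of zero. By the inverse function theorem, there is a $t$ with $\Psi(\mu_t)=\beta$, $|t|\le C|\bar\beta-\beta|$, and $|2t^\top\bar\psi|\le1$. For this $t$, $R_1(\mu_t)=0$.

For $x=0,1,2$, let $\mathcal P_x$ be the rejection probability under the law tilted by $1+xt^\top\bar\psi$, and let $\mathcal D_x=\prod_{i=1}^n(1+xt^\top\bar\psi_i)$ be its likelihood ratio. Theorem~\ref{t:exact} gives $\mathcal P_1=a\le\mathcal P_2$, so
\[
\mathcal P_0-a\le\mathcal P_0-2\mathcal P_1+\mathcal P_2\le\|1-2\mathcal D_1+\mathcal D_2\|.
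\]
Products of $t^\top\bar\psi_i$ over different sets of indices are orthogonal. With $\Delta=4nt^\top\Gamma t$,
\[
\|1-2\mathcal D_1+\mathcal D_2\|^2=\sum_{j=2}^n\binom nj(2^j-2)^2(t^\top\Gamma t)^j\le e^\Delta-1-\Delta.
\]
This is at most $\Delta^2$ if $\Delta\le1$. Hence $\mathcal P_0-a\le\Delta$, which is also trivially true if $\Delta>1$. Finally, $\Delta\le Cn|\bar\beta-\beta|^2$.
\end{proof}

The usual product rate condition thus gives asymptotically exact size uniformly over instrument strength. Since $\bar\alpha$ and $\bar\gamma$ are obtained by projection, their errors are no larger than those of the initial functions.

A uniform draw that ignores the data would also satisfy Theorems~\ref{t:exact} and~\ref{t:wrong}, so they matter only in combination with a power guarantee. We now let the law of $W$ and the working models vary with $n$, holding $B$, $d$, and $Q$ fixed. Put
\[
\Omega_0=\nabla Q(\beta)\Gamma\nabla Q(\beta)^\top,\qquad\Lambda=nQ(\beta)^\top\Omega_0^{-1}Q(\beta).
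\]

\begin{assumption}[Conditions for power]\label{a:pow}
As $n\to\infty$,
\begin{enumerate}
\item Dictionary: the eigenvalues of each $G$ are bounded away from zero;
\item Bias: $n^{1/2}|\bar\beta-\beta|\to0$;
\item Strength: $n\lambda_{\min}(\Omega_0)\to\infty$ and $|\Omega_0^{-1/2}\nabla Q(\beta)|=O(1)$.
\end{enumerate}
\end{assumption}

The second condition holds if one model is correct or if the product rate condition holds. The third holds whenever $\Omega_0$ has a nonsingular limit, and it also allows $\Omega_0$ to vanish. Let $\hat p=\bar F(\hat T^{1/2})$ be the Wald $p$ value, where $\hat T=nR(\hat\mu)^\top\hat\Omega^{-1}R(\hat\mu)$ is computed from all $n$ observations. Let $c_a$ be the $1-a$ quantile of $\chi^2_k$.

\begin{theorem}[No loss of power]\label{t:power}
Under Assumptions~\ref{a:id}, \ref{a:bd}, and~\ref{a:pow}, $p^*-\hat p=o_p(1)$. For each $a$ in $(0,1)$,
\[
\pr(p^*\le a)-\pr\{\chi^2_k(\Lambda)>c_a\}\to0,
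\]
where $\chi^2_k(\Lambda)$ has noncentrality $\Lambda$. In particular, the power tends to one if $\Lambda\to\infty$.
\end{theorem}

\begin{proof}
See Appendix~\ref{sec:app}.
\end{proof}

The effect of the randomization therefore vanishes in large samples. A separate training sample also costs nothing to first order. If the product of errors is $o_p(n_0^{-1/2})$ with $n_0$ training observations, then it is $o_p(n^{-1/2})$ when $n_0/n\to0$ slowly enough.

\section{An exact test to compare observable characteristics}\label{sec:test}

\subsection{Corollaries for complier parameters}

\begin{corollary}[Abadie's class]
Let $\theta_0$ belong to any of the three cases in Section~\ref{sec:framework}. For each $\theta$, let $p^*(\theta)$ test that the $\kappa$ moments of $g(\cdot,\theta)$ vanish, under Assumptions~\ref{a:id} and~\ref{a:bd}. If one working model is correct for each component at $\theta_0$, then $\{\theta:p^*(\theta)>a\}$ contains $\theta_0$ with probability exactly $1-a$. It contains any other given value with probability at most $1-a$.
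\end{corollary}

\begin{proof}
Apply Theorem~\ref{t:exact} with $Q$ the identity.
\end{proof}

No smoothness in $\theta$ is needed, so complier quantiles are included.

Next let $f(X)$ be a bounded vector of $k$ characteristics. For instruments $Z_1$ and $Z_2$, let $\omega_1,\omega_2$ be the complier shares and $\theta_1,\theta_2$ the complier means of $f(X)$. Taking $U=0$ and $V=D$ or $V=Df(X)$ shows that $\beta=(\omega_1,\omega_1\theta_1,\omega_2,\omega_2\theta_2)$ is a vector of $\kappa$ moments. The hypothesis $\theta_1=\theta_2$ is the quadratic restriction
\[
Q(\beta)=\omega_2(\omega_1\theta_1)-\omega_1(\omega_2\theta_2)=0.
\]
To compare compliers with the full population, set $\theta_2=E\{f(X)\}$, replace $\omega_2$ by the constant one, and drop it from $\beta$.

\begin{corollary}[Average complier characteristics]
Suppose Assumptions~\ref{a:id} and~\ref{a:bd} hold.
\begin{enumerate}
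\item If one working model is correct for each component, Algorithm~\ref{alg} rejects with probability exactly $a$ when $\theta_1=\theta_2$, and at least $a$ otherwise, for all $n\ge2$ and all complier shares.
\item Suppose the first two conditions of Assumption~\ref{a:pow} hold, $\lambda_{\min}(\Gamma)\ge c>0$, and $n^{1/2}\max(\omega_1,\omega_2)\to\infty$. Then the conclusions of Theorem~\ref{t:power} hold.
\item Suppose, in addition to the conditions of part 2, that $\bar\alpha$ and $\bar\gamma$ are mean square consistent, the propensity scores are bounded away from zero and one, the shares are bounded away from zero, and $\theta_1-\theta_2=O(n^{-1/2})$. Then
\[
\Lambda=n(\theta_1-\theta_2)^\top C_*^{-1}(\theta_1-\theta_2)+o(1),
\]
where $C_*$ is the variance of the efficient influence function for $\theta_1-\theta_2$ in the nonparametric model. This is the noncentrality of the test of \citet{ss}.
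\end{enumerate}
\end{corollary}

\begin{proof}
Part 1 is Theorem~\ref{t:exact}. For part 2, $\nabla Q$ contains the blocks $\omega_2I$ and $-\omega_1I$, so
\[
\Omega_0\succeq c\,\nabla Q\nabla Q^\top\succeq c(\omega_1^2+\omega_2^2)I.
\]
This verifies the third condition of Assumption~\ref{a:pow}. For part 3, consistency and boundedness give $\Gamma=\Gamma_0+o(1)$, where $\Gamma_0=\mathrm{var}\{\psi(W,\gamma_0,\alpha_0)\}$. Let $J_*$ be the derivative of $\theta_1-\theta_2$ with respect to $\beta$, so that $C_*=J_*\Gamma_0J_*^\top$. Since $Q=\omega_1\omega_2(\theta_1-\theta_2)$, we have $\nabla Q=\omega_1\omega_2J_*+o(1)$ and $\Omega_0=(\omega_1\omega_2)^2C_*+o(1)$. The claim follows.
\end{proof}

For the comparison with the full population, $\omega_2=1$, so part 2 places no condition on instrument strength.

\subsection{Limits of exact inference}

Unlike the asymptotic theory, our results require a polynomial hypothesis, bounded variables, and randomization. None of these can be removed in general, even with known propensity scores. The second part below is the argument of \citet{bs}.

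\begin{proposition}[Necessity]
Fix the propensity scores and a level $a$ in $(0,1)$.
\begin{enumerate}
\item Consider the mixtures of $q+1$ laws that satisfy Assumption~\ref{a:id} and whose values of $\beta$ are the vertices of a nondegenerate simplex. Let $\mathcal B$ be a subset of the simplex. Suppose a sequence of tests rejects with probability exactly $a$ when $\beta\in\mathcal B$, and with probability tending to one otherwise. Then $\mathcal B$ is the zero set, within the simplex, of a polynomial map.
\item If $Y$ has no known bound, every level $a$ test of $E\{Y^{(1)}\mid\mathcal C\}=0$ has power at most $a$ against every alternative.
\item If $\pi_0=1/2$ and $a$ is not a dyadic rational, no nonrandomized test of that hypothesis based on $(Y,D,Z,X)$ rejects with probability exactly $a$ throughout the null, even if $|Y|\le1$.
\end{enumerate}
\end{proposition}

\begin{proof}
Mixing laws with common propensity scores preserves Assumption~\ref{a:id} and $\alpha_0$, so $\beta$ is linear under mixing.

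For part 1, the mixture weights are affine in $\beta$. The rejection probability at sample size $n$ is therefore a polynomial $\mathcal P_n(\beta)$, and $\mathcal B=\bigcap_n\{\mathcal P_n=a\}$. By Hilbert's basis theorem, finitely many of these equations suffice.

For part 2, take a law with $\omega E\{Y^{(1)}\mid\mathcal C\}=\beta$. Mix in, with weight $\eta$, a law under which everyone is a complier and $Y^{(1)}=-(1-\eta)\beta/\eta$. The mixture satisfies the null hypothesis, and the rejection probability changes by at most $n\eta$. Let $\eta\to0$.

For part 3, take $X$ constant, $Y=0$, and $D=Z$. The sample then consists of $n$ fair coin flips, so every event has a dyadic probability.
\end{proof}

\section{Conclusion}\label{sec:conc}

Double robustness for complier parameters extends from the mean of a moment function to the whole null distribution of a $p$ value. The extension holds at every sample size and instrument strength, and it retains the local power of the efficient Wald test.

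The contribution is theoretical. We chose the tuning constants to keep the proofs short, and we make no claim about power in samples of moderate size. The maximum in \eqref{e:eps} is hard to compute. It can be replaced by the bound in Lemma~\ref{l:eps}, or by infinity when that lemma does not apply, without changing any proof, but that bound is crude. A practical implementation remains open, as does a power guarantee for dictionaries that grow with $n$.

\appendix

\section{Equivalence with the Wald test}\label{sec:app}

\subsection{An expansion that holds on every sample}

Fix a usable pilot, and note that $|\hat\Sigma|\le1$ and $P\hat\Sigma P^\top=I$. Define the operators $A_j=s_j-(\hat\Sigma\nabla)_j$ on smooth functions of $s$ in $\mathbb R^d$. They commute because $\hat\Sigma$ is symmetric, so $\Pi(A)$ is well defined for a polynomial $\Pi$. Let $|\Pi|_1$ be the sum of the absolute values of the coefficients of a polynomial or polynomial map. Let $|u|_*$ be the largest supremum norm among the derivatives of $u$ of orders $0,\dots,2r+d+1$. Constants below may depend on $(d,k,r,w)$, and further dependence is shown by a subscript.

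\begin{lemma}[Leave-out sum as a differential operator]\label{l:exp}
Let $\Pi$ have degree at most $r$, and let $u$ be smooth and vanish outside $\{|s|\le L\}$. For all $e_1,\dots,e_N$ with $|e_i|\le2$,
\[
\big|\LL(\Pi,u)-w(N^{1/4}|M-\hat\Sigma|)\{\Pi(A)u\}(S)\big|\le C_LN^{-1/4}|\Pi|_1|u|_*.
\]
\end{lemma}

\begin{proof}
Both terms vanish unless $|S|\le L+2r$ and $|M-\hat\Sigma|\le(1+4r)N^{-1/4}$, so assume these bounds. By linearity, take $\Pi(s)=s_{j_1}\cdots s_{j_r}$, with the conventions that $s_0=1$ and $A_0$ is the identity. The sum in \eqref{e:L} runs over all orderings, so the symmetrization in $\tilde\Pi$ can be ignored.

By Fourier inversion, write $u(s)=\int e^{\ii t^\top s}\hat u(t)\,dt$ and, for $d\times d$ matrices $v$, $w(|v|)=\int e^{\ii\langle t',v\rangle}\hat w(t')\,dt'$. Put
\[
\eta_i=\exp(-\ii N^{-1/2}t^\top e_i-\ii N^{-3/4}e_i^\top t'e_i),\qquad
x_l(i)=\begin{cases}N^{-1/2}e_{i,j_l}\eta_i,&j_l\ne0,\\N^{-1}\eta_i,&j_l=0.\end{cases}
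\]
Then
\begin{equation}\label{e:fourier}
\LL(\Pi,u)=\iint\Big\{\sum_{\mathbf i}\prod_{l=1}^rx_l(i_l)\Big\}e^{\ii t^\top S+\ii N^{1/4}\langle t',M-\hat\Sigma\rangle}\hat u(t)\hat w(t')\,dt\,dt'.
\end{equation}
Inclusion--exclusion over the partitions $\mathcal I$ of $\{1,\dots,r\}$ gives
\[
\sum_{\mathbf i}\prod_{l=1}^rx_l(i_l)=\sum_{\mathcal I}\prod_{I\in\mathcal I}(-1)^{\#I-1}(\#I-1)!\,x_I,\qquad x_I=\sum_{i=1}^N\prod_{l\in I}x_l(i).
\]
With $\varrho=1+|t|+|t'|$, we have $|\eta_i|=1$ and
\[
|\eta_i-1|\le C\varrho N^{-1/2},\qquad|\eta_i-1+\ii N^{-1/2}t^\top e_i|\le C\varrho^2N^{-3/4}.
\]
Use these bounds and replace $M$ by $\hat\Sigma$. Up to an error of at most $C\varrho^2N^{-1/4}$,
\[
x_I=\begin{cases}
1,&I=\{l\},\ j_l=0,\\
(S-\ii\hat\Sigma t)_{j_l},&I=\{l\},\ j_l\ne0,\\
\hat\Sigma_{j_lj_{l'}},&I=\{l,l'\},\ j_l\ne0,\ j_{l'}\ne0,\\
0,&\text{otherwise}.
\end{cases}
\]
In the last case each of the $N$ summands is $O(N^{-3/2})$.

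Every $x_I$ and every displayed value is at most $C_L\varrho^2$ in modulus. Up to an error of $C_L\varrho^{2r}N^{-1/4}$, the braces in \eqref{e:fourier} therefore equal a sum over the partial matchings of $\{l:j_l\ne0\}$. A matched pair contributes the factor $-\hat\Sigma_{j_lj_{l'}}$, and an unmatched index contributes $(S-\ii\hat\Sigma t)_{j_l}$. By the product rule and induction on $r$, this sum is $e^{-\ii t^\top s}A_{j_1}\cdots A_{j_r}e^{\ii t^\top s}$ evaluated at $s=S$. Substituting it into \eqref{e:fourier} gives $w(N^{1/4}|M-\hat\Sigma|)\{\Pi(A)u\}(S)$.

It remains to integrate the error. Integration by parts gives $|\hat u(t)|\le C_L|u|_*(1+|t|)^{-2r-d-1}$, and $\hat w$ decays faster than any power. Hence $\iint\varrho^{2r}|\hat u||\hat w|\le C_L|u|_*$.
\end{proof}

Measure the departure of $K$ from its intended linear form by
\[
\delta=|K(s)-y_0-Ps|_1/(1+|y_0|).
\]

\begin{lemma}[Uniform error]\label{l:eps}
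If $|P|\le\ell$ and $\delta\le1$, then $\varepsilon\le C_0\ell^{-2}+C_\ell(N^{-1/4}+\delta)$. The constants do not depend on the pilot, and $C_0$ does not depend on $\ell$.
\end{lemma}

\begin{proof}
Write $y=y_0+Ps$, $\Pi=|K|^2$, and $\Pi_0=|y|^2$. On the support of $u_a$, we have $|y-y_0|\le\ell^4$. Proposition~\ref{p:gauss} and the definition of $\delta$ then give, uniformly in $a$,
\[
|u_a|_*\le C_\ell(1+|y_0|)^{-2},\quad|\Pi|_1\le C_\ell(1+|y_0|)^2,\quad|\Pi-\Pi_0|_1\le C_\ell\delta(1+|y_0|)^2.
\]
The powers of $1+|y_0|$ cancel in products. By Lemma~\ref{l:exp} and the bound $|(\Pi-\Pi_0)(A)u_a|\le C_\ell|\Pi-\Pi_0|_1|u_a|_*$,
\[
\big|\LL_a-w(N^{1/4}|M-\hat\Sigma|)\{\Pi_0(A)u_a\}(S)\big|\le C_\ell(N^{-1/4}+\delta).
\]

Now $\Pi_0(A)=\sum_j(y_j-\mathsf d_j)^2$, where $\mathsf d=P\hat\Sigma\nabla$. Because $P\hat\Sigma P^\top=I$, the operator $\mathsf d_j$ acts on a function of $y$ as $\partial_j$. With $w_\ell(s)=w(|s|/\ell^3)$, the product rule and \eqref{e:stein} give
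\[
\Pi_0(A)u_a=w_\ell\{\phi_a(y)-a\}-2\sum_j(y_jH_a-\partial_jH_a)\,\mathsf d_jw_\ell+H_a\sum_j\mathsf d_j^2w_\ell.
\]
Since $|P\hat\Sigma|\le k^{1/2}$, we have $|\mathsf d_jw_\ell|\le C\ell^{-3}$ and $|\mathsf d_j^2w_\ell|\le C\ell^{-6}$. By Proposition~\ref{p:gauss}, $H_a\le C$ and $|y_jH_a-\partial_jH_a|\le C\ell$. The last two terms are thus at most $C_0\ell^{-2}$ in total.
\end{proof}

\subsection{Proof of Theorem~\ref{t:power}}

\emph{Step 1: The target.} Let $J=\nabla R(\mu)=\nabla Q(\bar\beta)\nabla\Psi(\mu)$ and $\Omega=J\Sigma J^\top$. On a ball of fixed radius around $\mu$, the first condition of Assumption~\ref{a:pow} keeps $R_0$ away from zero and bounds the first two derivatives of $\Psi$ and $R$. The other two conditions and Taylor expansion give
\[
\Omega_0^{-1/2}\{\nabla Q(\bar\beta)-\nabla Q(\beta)\}\to0,\qquad n^{1/2}\Omega_0^{-1/2}\{Q(\bar\beta)-Q(\beta)\}\to0.
\]
Hence $\Omega_0^{-1/2}\Omega\Omega_0^{-1/2}\to I$, and
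\begin{equation}\label{e:reg}
|\Omega^{-1/2}|=o(n^{1/2}),\quad|\Omega^{-1/2}J|=O(1),\quad n^{1/2}|\Omega^{-1/2}R(\mu)|=\{1+o(1)\}\Lambda^{1/2}+o(1).
\end{equation}
With $\bar\xi$ the mean of all $n$ observations, define
\[
\tau=n^{1/2}\Omega^{-1/2}\{R(\mu)+J(\bar\xi-\mu)\}.
\]
We show that both $\hat p$ and $p^*$ equal $\bar F(|\tau|)+o_p(1)$. Write $x\simeq x'$ if $x=\{1+o_p(1)\}x'+o_p(1)$. For nonnegative variables this implies $\bar F(x)-\bar F(x')=o_p(1)$, because $\bar F$ is continuous and vanishes at infinity.

\medskip\noindent\emph{Step 2: A fixed value of $\ell$.} For fixed $\ell\ge1$, both $\hat\mu-\mu$ and $\hat\Sigma-\Sigma$ are $O_p(n^{-1/2})$. By \eqref{e:reg},
\[
\Omega^{-1/2}(\hat J-J)=o_p(1),\qquad\Omega^{-1/2}\hat\Omega\Omega^{-1/2}=I+o_p(1).
\]
The case $\ell=1$ is the full sample. There $n^{1/2}\Omega^{-1/2}R(\bar\xi)=\tau+o_p(1)$, so $\hat T^{1/2}\simeq|\tau|$. This proves the claim for $\hat p$.

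For fixed $\ell\ge2$, it follows that $n\lambda_{\min}(\hat\Omega)\to\infty$ in probability and $|P|\le|\Omega^{-1/2}J|+o_p(1)$. The polynomial $K$ has constant term $y_0$ and linear coefficient $P+N^{-1/2}y_0\nabla R_0(\hat\mu)/R_0(\hat\mu)$. Its higher coefficients are $O_p(N^{-1/2}|\hat\Omega^{-1/2}|)=o_p(1)$. Thus $\delta=o_p(1)$. By Lemma~\ref{l:eps}, every sufficiently large fixed $\ell$ satisfies \eqref{e:stop} with probability tending to one. Consequently, the selected $\ell$ tends to infinity in probability, and it satisfies \eqref{e:stop} with probability tending to one.

\medskip\noindent\emph{Step 3: The selected value of $\ell$.} By Chebyshev's inequality, the bound
\begin{equation}\label{e:pilot}
|\hat\mu-\mu|+|\hat\Sigma-\Sigma|\le\ell^{3/4}n^{-1/2}
\end{equation}
fails at a given $\ell$ with probability at most $C\ell^{-1/2}$. This is summable over powers of two, and the selected $\ell$ diverges. So \eqref{e:pilot} holds at the selected $\ell$ with probability tending to one. From now on $\ell$ is the selected value, and we work on the event where \eqref{e:stop} and \eqref{e:pilot} hold.

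On this event $|\hat\Omega^{-1/2}|\le Cn^{1/2}\ell^{-3}$, so $\hat\Omega^{-1/2}J=P+O(\ell^{-2})$. Using $P\hat\Sigma P^\top=I$, $|P|\le\ell$, and $n^{-1/2}\le\ell^{-4}$, we obtain
\begin{equation}\label{e:var}
\hat\Omega^{-1/2}\Omega\hat\Omega^{-1/2}=I+O(\ell^{-1}).
\end{equation}
Let $\bar\xi'$ be the mean of the last $N$ observations. Given the pilot they are independent draws, so $\bar\xi'-\mu=O_p(n^{-1/2})$. Since $S=N^{1/2}(\bar\xi'-\hat\mu)$,
\begin{align*}
y_0+PS&=N^{1/2}\hat\Omega^{-1/2}\{R(\hat\mu)+\hat J(\bar\xi'-\hat\mu)\}\\
&=N^{1/2}\hat\Omega^{-1/2}\{R(\mu)+J(\bar\xi'-\mu)\}+O_p(\ell^{-1}),
\end{align*}
because the two expressions in braces differ by $O_p(\ell^2/n)$. Moreover,
\[
N(\bar\xi'-\mu)=n(\bar\xi-\mu)-m(\hat\mu-\mu),
\]
where $m|\hat\mu-\mu|\le2\ell^{-1/4}n^{1/2}$ and $N/n=1+o_p(1)$. Hence $\bar\xi'-\bar\xi=o_p(n^{-1/2})$. Together with \eqref{e:reg} and \eqref{e:var}, this gives $|y_0+PS|\simeq|\tau|$.

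\medskip\noindent\emph{Step 4: The draw.} By \eqref{e:pilot}, $|S|\le\ell+O_p(1)$ and $|M-\hat\Sigma|=O_p(n^{-3/8})$. So $\bar w=1$ with probability tending to one. In that case \eqref{e:eps} and \eqref{e:stop} give, at every grid point,
\[
|\Phi(a)-\phi_a(y_0+PS)|\le\varepsilon+2\ell\varepsilon\le3\ell^{-1/2}.
\]
The map $a\mapsto\phi_a(y)$ is the distribution function of $\bar F(|\sigma y+\zeta/\ell|)$. As $\ell\to\infty$, this variable differs from $\bar F(|y|)$ by $o_p(1)$, uniformly in $y$. The grid has mesh $1/\ell$, so
\[
p^*=\bar F(|y_0+PS|)+o_p(1)=\bar F(|\tau|)+o_p(1).
\]
This proves $p^*-\hat p=o_p(1)$.

Finally, $\tau-E(\tau)$ is a normalized sum of uniformly bounded independent vectors with identity covariance, so it converges in distribution to $\mathcal N(0,I)$. Every subsequence has a further subsequence along which $E(\tau)$ converges or $|E(\tau)|\to\infty$. In the first case, \eqref{e:reg} shows that $|\tau|^2$ has a noncentral chi square limit with noncentrality $\lim\Lambda$, and this limit has no atom at $c_a$. In the second case, $\Lambda\to\infty$ and $p^*=o_p(1)$. The power formula follows in both cases. \qed

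\end{document}
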